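# The Residual Document-layer Error of Ranking Has Only Four Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies pairwise ranking under two-layer sampling, with $n$ random queries and $m$ judged documents per query. The generalization bound of Chen, Liu and Ma contains a document-layer term of order $m^{-1/2}$ that does not shrink with $n$. We ask how much document-layer error really remains as $n\to\infty$. We assume only that the ranking class has bounded VC dimension on each single query, so its dependence on the query is unrestricted. We prove that, for every such class and every distribution, the remaining error is either zero for all $m$ or of exact order $m^{-1/2}$, $m^{-1}$, $m^{-3/2}$ or $m^{-2}$. All four rates occur, and the third requires at least three relevance grades. Without the VC assumption, we characterize all possible rates up to constants, and they form a continuum. The proof represents the most overfitting ranker by an exchangeable array and determines what this array can memorize about a query.

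## 1 Introduction

Training data for learning to rank are collected in two steps. Queries are sampled, and then some documents are judged for each query. A ranker is fitted by comparing documents that share a query. The number $n$ of queries may be very large while the number $m$ of documents per query, which we call the depth, stays small.

Chen, Liu and Ma [5] modeled this process as two-layer sampling. They split the generalization error into a query-layer error and a document-layer error. For a class of VC dimension $V$ they bounded these by terms of order $\sqrt{V/n}$ and $\sqrt{V/m}$. They inferred that finite depth leaves a document-layer error which no number of queries can remove.

This inference has two limitations. (1) Under their assumption it describes the bound and not the error. One pair from each query already forms an i.i.d. sample, so the error is $O(\sqrt{V/n})$ even at depth two. (2) The error can persist for richer classes, and there an upper bound does not determine its size. An example is a linear ranker on fixed document embeddings whose weights come from an unrestricted query encoder. This class has small VC dimension on each query and infinite VC dimension overall.

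We therefore study the limit of the document-layer error as $n\to\infty$, which we call the *residual error*. Our question is which functions of $m$ it can be.

The difficulty is that a class can tie its behavior on different queries together in arbitrary ways. The supremum over rankers cannot be taken query by query, and the worst ranker changes with $n$ and $m$. We deal with this through a limiting object, called a *memory*, which records what the class can do on arbitrarily many queries at once.

Our findings are as follows. (i) If the VC dimension on each query is bounded, a nonzero residual error has one of exactly four orders: $m^{-1/2}$, $m^{-1}$, $m^{-3/2}$ and $m^{-2}$. (ii) With binary relevance, $m^{-3/2}$ is impossible and the other three occur. (iii) For an arbitrary class, either depth two removes the residual error or no finite depth does.

## 2 Related Work

### 2.1 Generalization Bounds for Ranking

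For a single query, the empirical pairwise risk is a U-statistic. Clémençon, Lugosi and Vayatis [6] analyzed it through Hoeffding's decomposition, which we also use. Query-level bounds [11, 14] treat a whole list as one observation and converge as $n\to\infty$. The two-layer bound [5] depends on both sample sizes. These results bound the error from above and do not identify its limit at fixed depth. Minimax tradeoffs between the two sample sizes are known for hierarchical Gaussian process models [10].

### 2.2 Failure of Uniform Convergence

Vapnik and Chervonenkis [15] and Talagrand [13] characterized the classes that fail the uniform law of large numbers under a given distribution. The idea that failure is witnessed by the shattering of random samples comes from this work. Applied to lists of length $m$, their criteria decide whether the residual error at that depth is zero. They do not describe its dependence on $m$. Passing from finite random structures to an exchangeable limit is also an established method; see Aldous [1].

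### 2.3 Classifications of Learning Rates

Bousquet et al. [4] showed that optimal learning curves for realizable classification have only three universal rates. The closest work to ours is by Alon, Hanneke, Moran and Shalit [3], following Aliakbarpour et al. [2]. They let the number of tasks tend to infinity in realizable meta-learning over a finite family of VC classes. The worst-case error of empirical risk minimization with $m$ examples per task then either vanishes from some $m$ on, or is at least $1/(m+1)$ infinitely often. It is always $O(\log m/m)$.

We study uniform deviation under a fixed distribution, without realizability or finiteness of the family, and obtain matching upper and lower bounds in every case.

## 3 Residual Error under Two-Layer Sampling

### 3.1 Two-Layer Sampling and Query-wise VC Dimension

A query $q$ is drawn from a distribution $P$. Given $q$, judged documents $z=(d,y)$ are drawn independently from $P_q$. The grade $y$ lies in a finite set of reals. A ranker $f\in\mathcal F$ assigns the score $f_q(z)=f(\psi(d,q))$, where $\psi$ extracts features. The pairwise 0-1 loss at query $q$ is
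$$\ell_f(z,z')=\mathbf 1\{(y-y')(f_q(z)-f_q(z'))<0\}.$$
We suppress $q$ in $\ell_f$ and write
$$\bar\ell_f(z)=\int\ell_f(z,z')\,dP_q(z'),\qquad R_q(f)=\int\bar\ell_f\,dP_q,\qquad U_m(f)=\frac1{(m)_2}\sum_{j\ne l\le m}\ell_f(z_j,z_l),$$
where $(m)_2=m(m-1)$.

All spaces are standard Borel, $\psi$ and the kernel $P_q$ are Borel, and $\mathcal F$ has a jointly Borel parametrization. Suprema over $\mathcal F$ are then universally measurable and admit measurable near-maximizers [8].

**Definition 1.** *The class $\mathcal F$ has query-wise VC dimension at most $V$ if, for each fixed $q$, the sets $\{(z,z'):f_q(z)>f_q(z')\}$, $f\in\mathcal F$, have VC dimension at most $V$.*

For instance, any class of rankers $\langle w(q),\psi(d,q)\rangle$ with $\psi\in\mathbb R^V$ qualifies, whichever functions $w$ are allowed.

### 3.2 Residual Document-layer Error

Take $n$ independent queries with $m\ge2$ documents each, and let $U^i_m$ be the empirical risk on query $q_i$. The expected document-layer error is
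$$D(n,m)=\mathbf E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(U_m^i(f)-R_{q_i}(f)\big)\Big|.$$
We include the absolute value, as the Rademacher averages of [5] do. Leave-one-out averaging and Jensen's inequality show that $D$ is nonincreasing in both arguments.

**Definition 2.** *The residual error at depth $m$ is $\Lambda_m=\lim_{n\to\infty}D(n,m)$.*

By McDiarmid's inequality, $\Lambda_m$ is also the almost sure limit of the supremum.

## 4 Main Theoretical Result

**Theorem 1.** *Suppose $\mathcal F$ has query-wise VC dimension at most $V$. For every two-layer distribution, either $\Lambda_m=0$ for all $m\ge2$, or there is an exponent*
$$\alpha\in\{\tfrac12,\,1,\,\tfrac32,\,2\}$$
*such that*
$$c\,m^{-\alpha}\le\Lambda_m\le C\,m^{-\alpha}\qquad\text{for all }m\ge2.$$
*Here $C$ depends only on $V$, while $c>0$ depends on the class and the distribution. With two grades, the exponents that occur are exactly $\frac12$, $1$ and $2$. The exponent $\frac32$ occurs with three grades.*

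The next theorem describes what happens without the VC assumption.

**Theorem 2.** *For every class and every distribution,*
$$\Lambda_M\le\Lambda_m\le11\,\frac{(M)_2}{(m)_2}\,\Lambda_M\qquad(2\le m\le M).\tag{1}$$
*Conversely, if a sequence $a_m\in[0,1]$ satisfies these inequalities, then some ranking problem with two grades has $a_m/2\le\Lambda_m\le11a_m$ for all $m$.*

**Remark:** In general, therefore, every exponent in $[0,2]$ is possible, as are rates such as $(\log m)/m$. Bounded query-wise VC dimension reduces this continuum to four rates.

### 4.1 Proof of Theorem 1

Throughout, $C$ denotes a constant depending only on $V$.

Fix a query. The losses $\ell_f$ have VC dimension at most $V$. The rows $\ell_f(z,\cdot)$, as both $f$ and $z$ vary, have VC dimension at most $C$. Indeed, by Sauer's lemma $\mathcal F$ induces at most $(N^2+1)^V$ weak orders on $N$ documents. A row is determined by this order and by the positions of the score and grade of $z$, for which there are at most $(2N+1)^2$ choices.

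We use three standard facts about VC classes.

* **(F1)** The variable $T_m=\sup_{f,z}\big|\sum_{l\le m}(\ell_f(z,z_l)-\bar\ell_f(z))\big|$ satisfies $\mathbf ET_m\le C\sqrt m$, and $T_m/m\to0$ almost surely [8].
* **(F2)** The degenerate part of the U-process satisfies [7, 12]
$$\mathbf E\sup_f\Big|U_m(f)-R_q(f)-\frac2m\sum_{j\le m}\big(\bar\ell_f(z_j)-R_q(f)\big)\Big|\le \frac Cm.$$
* **(F3)** Under any probability measure on pairs, a set of losses that is $\varepsilon$-separated in $L^1$ has at most $e(V+1)(2e/\varepsilon)^V$ members [9].

Average over $z$ in (F1), once under the empirical measure and once under $P_q$. This gives
$$\sup_f|U_m(f)-R_q(f)|\le(2T_m+1)/m.\tag{2}$$
In particular $\Lambda_m\le Cm^{-1/2}$, which is the rate in [5].

Now give each query infinitely many documents, and let $\nu$ be the law of $W=(q,z_1,z_2,\dots)$. A ranker produces a loss array $k^f(W)=(\ell_f(z_j,z_l))_{j,l\ge1}$ in the compact metrizable space $\mathbb A=\{0,1\}^{\mathbb N\times\mathbb N}$. Put
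$$\mathcal C(W_1,\dots,W_s)=\text{closure of }\{(k^f(W_1),\dots,k^f(W_s)):f\in\mathcal F\}.$$

For an array $k$, let $U_m(k)$ be the average of $k_{jl}$ over $j\ne l\le m$, and define
$$b_j(k)=\lim_{M\to\infty}\frac1M\sum_{l\le M}k_{jl},\qquad\rho(k)=\lim_{M\to\infty}U_M(k),\qquad g_m(k)=U_m(k)-\rho(k).$$
By (F1) and (2), for almost every $W$ these limits exist uniformly on $\mathcal C(W)$, so they are continuous there. At $k=k^f(W)$ we have $b_j=\bar\ell_f(z_j)$ and $\rho=R_q(f)$. Hence (F1), (F2) and (2) extend to $\mathcal C(W)$.

**Definition 3.** *A memory of depth $m$ is a law $\pi$ of a pair $(W,k)$, with $W\sim\nu$, such that:*

1. *for every $s$, independent copies $(W_i,k^i)$ satisfy $(k^1,\dots,k^s)\in\mathcal C(W_1,\dots,W_s)$ almost surely;*
2. *$\pi$ is invariant under finite permutations of the indices $j>m$, applied to the documents and the array together.*

We think of the first $m$ documents as training documents, and call the others *fresh*. Consider three increasingly strong properties of a memory. Each is required to hold almost surely, with $\beta$ and $\kappa$ deterministic measurable functions.

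* **(P1)** $b_j-\rho=\beta(q,z_j)$ for all $j>m$.
* **(P2)** $k_{jl}=\kappa(q,z_j,z_l)$ for all distinct $j,l>m$. Moreover $b_j=\bar\kappa(q,z_j)$ for all $j\ge1$, where $\bar\kappa(q,z)=\int\kappa(q,z,z')\,dP_q(z')$.
* **(P3)** Property (P2) holds, and $k_{jl}=\kappa(q,z_j,z_l)$ also for $j\le m<l$.

Section 4.1.1 expresses $\Lambda_m$ through memories. Section 4.1.2 derives a lower bound from the failure of each property, and Section 4.1.3 derives an upper bound from its validity. Section 4.1.4 combines them.

#### 4.1.1 Representation of the Residual Error

**Theorem 3.** *$\Lambda_m=\max_\pi|\mathbf E_\pi g_m(k)|$, where $\pi$ ranges over the memories of depth $m$.*

*Proof.* For a memory $\pi$, condition 1 and the continuity of $g_m$ give
$$D(n,m)\ge\mathbf E\Big|\frac1n\sum_ig_m(k^i)\Big|\ge|\mathbf E_\pi g_m|.$$
It remains to construct a memory attaining $\Lambda_m$.

Choose $f_n$ within $1/n$ of the supremum defining $D(n,m)$, as a function of the queries and their first $m$ documents. Let $\sigma_n$ be the sign of its deviation. List the pairs $(W_i,k^{f_n}(W_i))$, $i\le n$, in uniformly random order. Their joint law with $\sigma_n$ is invariant under permuting the queries, and under permuting the fresh indices of any one query.

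Fix Polish topologies on the query and document spaces. The $W_i$ have a fixed law and the other coordinates lie in compact spaces. Along a subsequence, the finite-dimensional laws therefore converge to those of some $(\sigma,(W_i,k^i)_{i\ge1})$. The limit retains both invariances, and its $W_i$ are i.i.d. with law $\nu$.

We check that $(k^1,\dots,k^s)\in\mathcal C(W_1,\dots,W_s)$ almost surely in the limit. The map
$$(W_1,\dots,W_s)\mapsto\operatorname{dist}\big(\cdot,\mathcal C(W_1,\dots,W_s)\big)$$
is measurable into the separable space of continuous functions on $\mathbb A^s$. By Lusin's theorem it is continuous on a compact set $B$ with $\nu^s(B)\ge1-\varepsilon$. The event that $(W_1,\dots,W_s)\in B$ and the distance vanishes is closed. It has probability at least $1-\varepsilon$ for every $n\ge s$, and hence also in the limit. Now let $\varepsilon\to0$.

Before the limit, exchangeability gives $\mathbf E[\sigma_ng_m(k^1)]\to\Lambda_m$. Replacing $\rho$ by the continuous function $U_M$ changes this expectation by at most $C/\sqrt M$, both before and after the limit, by (2). Thus $\mathbf E[\sigma g_m(k^1)]=\Lambda_m$.

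By de Finetti's theorem, the pairs $(W_i,k^i)$ are i.i.d. given their directing measure $\pi$. Almost surely, $\pi$ has $W$-marginal $\nu$ by the law of large numbers, and satisfies condition 1 by what we just checked. Permuting the fresh indices of the first query preserves the joint law and leaves $\pi$ unchanged. Since $\pi$ is the conditional law of the first pair, it also satisfies condition 2 almost surely. Finally,
$$\Lambda_m=\lim_{s\to\infty}\mathbf E\Big[\frac\sigma s\sum_{i\le s}g_m(k^i)\Big]=\mathbf E\big[\sigma\,\mathbf E_\pi g_m\big].$$
So some realization of $\pi$ is a memory with $|\mathbf E_\pi g_m|\ge\Lambda_m$. ∎

#### 4.1.2 Lower Bounds

One memory, of any depth, gives a lower bound at every depth.

**Theorem 4.** *If some memory violates (P1), (P2) or (P3), then $\Lambda_M$ is at least $cM^{-1/2}$, $cM^{-1}$ or $cM^{-3/2}$, respectively, for some $c>0$ and all $M\ge2$.*

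A *view* of a memory is obtained by deleting a fixed subset of its training documents, with their rows and columns, and renumbering. Deleting all of them gives the *fresh view*. In every view, $W$ still has law $\nu$.

**Lemma 1.** *Suppose $(W,k,k')$ is such that $(W,k)$ and $(W,k')$ are distributed as two views of one memory. Then $\Lambda_M\ge\frac12\mathbf E|g_M(k)-g_M(k')|$.*

*Proof.* Take $n$ independent copies of the triple, and choose one of the two arrays in each copy. By condition 1, each of the $2^n$ choices lies in $\mathcal C(W_1,\dots,W_n)$ almost surely. The largest and smallest values of $\frac1n\sum_i g_M$ over these choices differ by $\frac1n\sum_i|g_M(k^i)-g_M(k'^i)|$. One of them has absolute value at least half this difference. Take expectations. ∎

**Lemma 2.** *Let $(h_{jl})_{j\ne l}$ be a bounded, symmetric, jointly exchangeable array. Suppose that almost surely $U_M(h)\to0$ and the averages of row $j$ converge to $\bar h_j$.*

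*(a) If $\Pr(\bar h_1\ne0)>0$, then $\mathbf E|U_M(h)|\ge cM^{-1/2}$.*

*(b) If $\bar h_1=0$ almost surely and $\Pr(h_{12}\ne0)>0$, then $\mathbf E|U_M(h)|\ge cM^{-1}$.*

*Proof.* A product of entries has mean zero if both indices of one factor occur nowhere else in it. To see this, average that factor over pairs of unused indices and apply dominated convergence. In case (b), it is enough that one index occurs nowhere else. The same averaging gives $\mathbf Eh_{12}h_{13}=\mathbf E\bar h_1^2$. Hence
$$\mathbf EU_M^2=\frac{2\mathbf Eh_{12}^2+4(M-2)\mathbf E\bar h_1^2}{(M)_2}.$$
A product of four entries with nonzero mean involves at most six indices in case (a), and at most four in case (b). So $\mathbf EU_M^4$ is $O(M^{-2})$ and $O(M^{-4})$, respectively. Now apply Hölder's inequality in the form $\mathbf E|U|\ge(\mathbf EU^2)^{3/2}/(\mathbf EU^4)^{1/2}$. ∎

*Proof of Theorem 4.* Since $\Lambda_M$ is nonincreasing, it suffices to consider large $M$. Let the memory have depth $m$. In its fresh view, draw $k$ and $k'$ independently given $W$, and put
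$$h_{jl}=(k_{jl}-\rho(k))-(k'_{jl}-\rho(k')).$$
This array is jointly exchangeable, and $U_M(h)=g_M(k)-g_M(k')\to0$.

First, suppose $\bar h_1\ne0$ with positive probability. Then Lemmas 1 and 2(a) give $\Lambda_M\ge cM^{-1/2}$. Otherwise $b_1-\rho$ equals its conditionally independent copy, so it is a function of $W$. This function is invariant under finite permutations of $z_2,z_3,\dots$. By the Hewitt–Savage law, applied given $(q,z_1)$, it depends only on $(q,z_1)$. Thus (P1) holds.

Second, suppose $\bar h_1=0$ almost surely and $h_{12}\ne0$ with positive probability. Then Lemmas 1 and 2(b) give $\Lambda_M\ge cM^{-1}$. Otherwise $k_{jl}-k'_{jl}=\rho(k)-\rho(k')$ for all $j\ne l$. Some two documents share a grade, and both arrays vanish on that pair. Hence $k=k'$. The Hewitt–Savage law now provides a function $\kappa$ as in the first half of (P2).

Third, suppose this $\kappa$ exists. Write $\kappa(W)$ for the array $(\kappa(q,z_j,z_l))$ with zero diagonal. Then $(W,\kappa(W))$ is distributed as the fresh view. Fix $j\le m$, and take the view that keeps only $z_j$ and the fresh documents. Couple it with the array that $\kappa$ defines on the same documents. The two arrays differ in one row and column, and have the same $\rho$. Lemma 1 gives
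$$\Lambda_M\ge\frac1{(M)_2}\,\mathbf E\Big|\sum_{l=m+1}^{m+M-1}e_l\Big|,\qquad e_l=k_{jl}-\kappa(q,z_j,z_l).\tag{3}$$
The sequence $(e_l)$ is exchangeable, so it is conditionally i.i.d., with conditional mean $b_j-\bar\kappa(q,z_j)$.

If (P2) fails, this mean is nonzero with positive probability for some $j\le m$, because the identity $b_j=\bar\kappa(q,z_j)$ is automatic for $j>m$. Then (3) gives $\Lambda_M\ge cM^{-1}$.

If (P2) holds and (P3) fails, then for some $j$ the conditional mean is zero and the conditional variance is positive with positive probability. The central limit theorem and Fatou's lemma bound the expectation in (3) below by $c\sqrt M$. Hence $\Lambda_M\ge cM^{-3/2}$. ∎

#### 4.1.3 Upper Bounds

**Theorem 5.** *If a memory of depth $m$ satisfies (P1), (P2) or (P3), then $|\mathbf E_\pi g_m|$ is at most $Cm^{-1}$, $Cm^{-3/2}$ or $Cm^{-2}$, respectively.*

The reason is that a rule obeyed by fresh documents can have only a few exceptions among the training documents. The following lemma turns many exceptions into a shattered set.

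Let $I_0,\dots,I_N$ be disjoint tuples of training indices, where $I_0$ may be empty. Let $I'_1,\dots,I'_N$ be disjoint tuples of fresh indices with $|I'_t|=|I_t|$. For $S\subseteq[N]$ put $w^S=(q,w_0,\dots,w_N)$, where $w_t=z_{I_t}$ for $t\in S\cup\{0\}$ and $w_t=z_{I'_t}$ otherwise.

**Lemma 3.** *Let $A$ be an event with $\pi(A)>0$ that is invariant under finite permutations of fresh indices. Suppose that for each $S$ there is a measurable set $B_S$ with $w^S\in B_S$ almost surely on $A$. Then $\bigcap_SB_S\ne\emptyset$.*

*Proof.* For bounded $\varphi$ and $\chi$, and a tuple $I'$ of fresh indices, consider
$$\mathbf E[\mathbf 1_A\,\varphi(q,z_1,\dots,z_m)\,\chi(z_{I'})].$$
It does not depend on which fresh indices form $I'$. Averaging over disjoint choices and using the law of large numbers, we may replace $\chi$ by its mean given $q$. So, given $q$, the documents $z_{I'}$ are independent of $(\mathbf 1_A,z_1,\dots,z_m)$.

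All the $w^S$ have the same law $\lambda$. Let $p$ be the density with respect to $\lambda$ of the measure $\pi(A\cap\{w^{[N]}\in\cdot\})$. By the independence just shown, the corresponding density for $w^S$ is
$$p_S=\mathbf E_\lambda[\,p\mid q,w_0,(w_t)_{t\in S}].$$
Almost everywhere on $\{p>0\}$ we have $p_S>0$. Hence almost every point of $\{p>0\}$ lies in every $B_S$. ∎

*Proof of Theorem 5.* First, assume (P1), where we may take $|\beta|\le1$. Put $e_j=b_j-\rho-\beta(q,z_j)$, which vanishes for fresh $j$. Fix $\varepsilon\in(0,2)$. Suppose that, for some $N$ given training indices, the event $A$ that all of them have $|e_j|>\varepsilon$ has positive probability.

Apply Lemma 3 to these indices, taken as singletons. Let $B_S$ consist of the points $(q,w_1,\dots,w_N)$ at which some $f\in\mathcal F$ satisfies
$$|\bar\ell_f(w_t)-R_q(f)-\beta(q,w_t)|\ \begin{cases}>\varepsilon,&t\in S,\\<\varepsilon/2,&t\notin S.\end{cases}$$
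The hypothesis of the lemma holds because $k\in\mathcal C(W)$, and $b_j$ and $\rho$ are continuous there. We obtain one point $(q,w_1,\dots,w_N)$ that has a ranker $f_S$ for every $S$.

By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sets $S$ whose pairwise symmetric differences have size at least $N/4$. Let $\mu$ be the empirical measure of $w_1,\dots,w_N$. The losses of the corresponding rankers are $\varepsilon/16$-separated in $L^1(\frac12(\mu+P_q)\times P_q)$. By (F3), $N\le C\log(4/\varepsilon)$. Therefore
$$\mathbf E\sum_{j\le m}|e_j|=\int_0^2\mathbf E\,\#\{j\le m:|e_j|>\varepsilon\}\,d\varepsilon\le C.$$
Moreover $\mathbf E\beta(q,z_j)=\mathbf Eb_{m+1}-\mathbf E\rho=0$, since both terms equal $\mathbf Ek_{m+1,m+2}$. Now (F2) gives
$$|\mathbf Eg_m|\le\frac2m\Big|\sum_{j\le m}\mathbf E(b_j-\rho)\Big|+\frac Cm\le\frac Cm.$$

Second, assume (P2). The arrays $k$ and $\kappa(W)$ have the same $\rho$, and $\mathbf Eg_m(\kappa(W))=0$. Hence
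$$\mathbf Eg_m(k)=\frac1{(m)_2}\,\mathbf E\sum_{j,l\le m}\big(k_{jl}-\kappa(W)_{jl}\big).\tag{4}$$
Let $H$ be the graph on $[m]$ whose edges are the pairs on which the two arrays differ.

Almost surely, $H$ has no matching with $V+1$ edges. Otherwise some fixed matching occurs with positive probability, and we apply Lemma 3 with its edges as $I_1,\dots,I_{V+1}$. Let $B_S$ say that some loss $\ell_f$ differs from $\kappa$ on exactly those pairs $w_t$ with $t\in S$. Fresh pairs agree with $\kappa$, so the hypothesis holds. The lemma yields $V+1$ pairs that are shattered at a single query, which is impossible.

The endpoints of a maximal matching therefore form a vertex cover $J$ of $H$ with $|J|\le2V$. Both $k$ and $\kappa(W)$ lie in $\mathcal C(W)$, and they have the same row means. By (F1), their row sums over $[m]$ differ by at most $2T_m$. Summing over the rows and columns in $J$, and correcting for their intersection, bounds the sum in (4) by $8VT_m+4V^2$ in absolute value. Thus $|\mathbf Eg_m|\le Cm^{-3/2}$.

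Third, assume (P3). Almost surely, no vertex $j$ of $H$ has $V+1$ neighbors. Otherwise apply Lemma 3 with $I_0=(j)$ and the neighbors as singletons. By (P3), a pair formed by $j$ and a fresh document agrees with $\kappa$, so we again obtain $V+1$ shattered pairs. Hence $H$ has at most $2V^2$ edges, and (4) gives $|\mathbf Eg_m|\le4V^2/(m)_2$. ∎

#### 4.1.4 Combining the Bounds

Consider the memories of all depths together. There are four cases.

* Some memory violates (P1). Theorem 4 and (2) give $\alpha=\frac12$.
* All satisfy (P1), and some memory violates (P2). Theorems 3–5 give $\alpha=1$.
* All satisfy (P2), and some memory violates (P3). Theorems 3–5 give $\alpha=\frac32$.
* All satisfy (P3). Theorems 3 and 5 give $\Lambda_m\le Cm^{-2}$. By (1), which is proved independently in Section 4.2, either $\Lambda_m=0$ for all $m$ or $\alpha=2$.

**Two grades.** We show that (P2) implies (P3), which excludes $\alpha=\frac32$.

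With two grades, the rows of two documents $i,j$ of the same grade are nested in every array $k^f$, and so in every array of $\mathcal C(W)$. The columns on which these two rows differ thus have density $|b_i-b_j|$.

Fix $j\le m$, and let $i$ be a fresh document of the same grade. Apply this observation to both $k$ and $\kappa(W)$. Their $i$-th rows agree on all fresh columns. So their $j$-th rows differ on a set of upper density at most $2|\bar\kappa(q,z_i)-\bar\kappa(q,z_j)|$.

Given $q$, the pairs $(y_i,\bar\kappa(q,z_i))$, $i\ge1$, are i.i.d. The infimum of this bound over the admissible $i$ is therefore zero almost surely. By exchangeability of the fresh columns, $k_{jl}=\kappa(q,z_j,z_l)$ almost surely for each $l>m$. This is (P3).

**Examples.** Let $q$ be uniform on $[0,1]$. A document consists of a uniformly distributed grade $y$ and an independent identifier $u$, uniform on $[0,1]$. The features reveal $(q,y,u)$. Rankers follow a baseline on all but finitely many queries. On each remaining query they may make the single change listed below. Let $B_y$ count the documents of grade $y$ among the $m$ sampled.

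| $\alpha$ | Grades | Baseline score | Allowed change | $\Lambda_m$ |
|---|---|---|---|---|
| $\frac12$ | $0,1$ | $u$ | Use the score $-u$ | $\frac12\mathbf E\lvert U_m(u)-U_m(-u)\rvert$ |
| $1$ | $0,1$ | $-y$ | Give one document of grade 1 the score $1$ | $2\mathbf E[B_0\mathbf 1_{B_1>0}]/(m)_2$ |
| $\frac32$ | $0,1,2$ | $0,2,1$, respectively | Give one document of grade 1 the score $-1$ | $2\mathbf E[(B_2-B_0)_+\mathbf 1_{B_1>0}]/(m)_2$ |
| $2$ | $0,1$ | $-y$ | Give one document of grade 1 the score $-\frac13$, and one of grade 0 the score $-\frac23$ | $2\Pr(B_0B_1>0)/(m)_2$ |

Each class induces polynomially many patterns on any $N$ pairs of one query, so its query-wise VC dimension is bounded. The changes leave $R_q$ unaltered, and the suprema can be taken query by query. By the law of large numbers, $\Lambda_m$ is the larger of the expected maximal decrease and the expected maximal increase of $U_m$ from the baseline. This gives the last column.

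In the first row, the two row means differ by $\frac12-u$ at a document of grade 1, so the U-statistic is nondegenerate and has order $m^{-1/2}$. In the other rows, the numerators have orders $m$, $\sqrt m$ and $1$. This proves Theorem 1. ∎

### 4.2 Proof of Theorem 2

The first inequality in (1) is monotonicity. For the second we separate the Hoeffding components by a standard conditioning argument (see [7]).

Write the process defining $D(n,M)$ as $X_M=L_M+H_M$. Here $L_M$ is the average over queries of the linear parts, and $H_M$ is the average of the degenerate parts. Let $\|\cdot\|$ denote the expected supremum of the absolute value.

Keep each document independently with probability $\frac12$. Take the conditional expectation given the queries and the kept documents, and then average over the kept set. This operation contracts $\|\cdot\|$ and maps $X_M$ to $Y=L_M/2+H_M/4$. Since $L_M=4Y-X_M$ and $H_M=2X_M-4Y$,
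$$\|L_M\|\le5\|X_M\|,\qquad\|H_M\|\le6\|X_M\|.$$
Conditioning on the queries and their first $m$ documents maps $L_M$ to $\frac mML_m$ and $H_M$ to $\frac{(m)_2}{(M)_2}H_m$. Hence
$$D(n,m)\le\Big(\frac{5M}m+\frac{6(M)_2}{(m)_2}\Big)D(n,M),$$
and (1) follows as $n\to\infty$.

For the converse, use the distribution and baseline of the last example. For $j\ge2$, let $\mathcal F_j$ allow changes on finitely many queries in $[0,a_j]$. On each of them, at most $j$ documents may be moved, to score $-\frac13$ for grade 1 and to $-\frac23$ for grade 0. Put $\mathcal F=\bigcup_j\mathcal F_j$.

A pair with different grades is corrected exactly when both its documents are moved. At depth $m$, let $\delta_j$ be the expected maximal decrease of $U_m$ obtainable by moving $j$ documents. Then
$$\delta_m=\frac12,\qquad\delta_j\le\frac{j^2}{2(m)_2}\le\frac{(j)_2}{(m)_2}.$$
On the sample, the classes with $j>m$ can do no more than $\mathcal F_m$, since $a_j\le a_m$. The law of large numbers gives $\Lambda_m=\max_{2\le j\le m}a_j\delta_j$. This lies between $a_m/2$ and $11a_m$. ∎

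### 4.3 Discussions

(1) The inference in [5] about finite depth is valid exactly when $\Lambda_2>0$. By (1), there is no intermediate case in which ten documents per query remove the residual error but two do not.

(2) The classification extends to the whole generalization error. Let $\Gamma_m$ be the limit of the expected uniform deviation between the empirical risk and the two-layer expected risk. Let $\Gamma$ be the corresponding limit for the query-layer error. Jensen's inequality and the triangle inequality give $|\Gamma_m-\Lambda_m|\le\Gamma\le\Gamma_m$. Under the assumption of Theorem 1, the whole error is therefore bounded away from zero, or equals $\Lambda_m$ and obeys Theorem 1.

(3) Each rate corresponds to something the class can do on many queries at once.

* Changing the centered average loss of unseen documents gives $m^{-1/2}$.
* Otherwise, changing the losses of unseen pairs, or the average loss of a training document, gives $m^{-1}$.
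* Otherwise, moving a training document past unseen ones at equal average loss gives $m^{-3/2}$.
* Changing only isolated training pairs gives $m^{-2}$.

(4) Upper bounds improve automatically. For a class of query-wise VC dimension at most $V$, any proof that $\Lambda_m=o(m^{-1/2})$ shows that $\Lambda_m\le C/m$ for all $m$, with $C$ depending only on $V$. Likewise $o(m^{-1})$ implies $Cm^{-3/2}$, $o(m^{-3/2})$ implies $Cm^{-2}$, and $o(m^{-2})$ implies zero.

## 5 Conclusions and Discussions

We have determined how the document-layer error that survives infinitely many queries can depend on the judging depth. With bounded VC dimension on each query, it is zero or has one of four polynomial rates. Without that assumption, the inequalities (1) are the only restriction, up to constant factors.

These results concern two-sided uniform deviation for the pairwise 0-1 loss. Two questions remain open: i) whether a similar classification holds for surrogate and listwise losses; ii) which limiting rates are possible for the excess risk of a particular ranking algorithm.
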